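\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\abcmcmc}{\textsc{abc}-\textsc{mcmc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}

\begin{document}

\title[The price of a range of tolerances]{On the price of a range of
tolerances in approximate Bayesian computation}
\author{Claude}
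\date{Autonomous unpublished manuscript}
\keywords{Adaptive Markov chain Monte Carlo, approximate Bayesian computation,
importance sampling, minimax lower bound, tolerance choice}

\begin{abstract}
One run of approximate Bayesian computation Markov chain Monte Carlo with an
inflated tolerance can be post-corrected to a whole range of finer tolerances.
This is known to lose at most a factor $\Lambda$ against a chain run directly
at one of them, where $\Lambda$ is the ratio of the prior predictive acceptance
probabilities at the two ends of the range. We determine how far this factor
can be improved. We compare asymptotic mean square error with the asymptotic
variance of the direct chain plus the posterior variance, in the worst case
over tolerances and bounded test functions. For continuously distributed
distances and uniformly minorised proposals, the best possible factor is
exactly $1+\log\Lambda$. The lower bound applies to every algorithm which
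accesses the model by simulation, and a logarithmic loss is unavoidable already
among small perturbations of a Gaussian model with a diffuse prior. The optimal
factor is attained by an adaptive chain whose cut-off is computed from the
ranks of its past distances, and converges to the weights of the $1/k$ ensemble.
We also give a mixture model in which the asymptotic variance of this chain,
with a suitable Gaussian random walk, is polynomial in the dimension, whereas it
is exponential for every log-concave cut-off, simulation tolerance and Gaussian
random walk.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Suppose that a parameter $\theta\in\mathsf{T}$ has prior density
$\pr(\theta)>0$, and that the model $g(\ud y\mid\theta)$ is available only as a
simulator. Approximate Bayesian computation measures the distance $T=T(y)\ge0$
of a simulated data set from the observed one, and replaces the posterior by
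\begin{equation}
  \pi_\epsilon(\theta)=\frac{\pr(\theta)L_\epsilon(\theta)}{c_\epsilon},
  \qquad L_\epsilon(\theta)=g(T\le\epsilon\mid\theta),
  \qquad c_\epsilon=\int\pr(\theta)L_\epsilon(\theta)\ud\theta .
  \label{eq:post}
\end{equation}
A suitable tolerance $\epsilon$ is seldom known in advance, so one would like to
see how the expectations $\pi_\epsilon(f)$ vary over a range
$\epsilon\in[\epsilon_0,\delta]$.

\citet{vf}, following \citet{wegmann}, obtain the whole range from one run of
the Markov chain of \citet{marjoram}. They simulate at the inflated tolerance
$\delta$, which they tune by its acceptance rate, and reweight the output. Their
Theorem~7, a consequence of \citet[Corollary~4]{fv}, bounds the loss of
efficiency against a chain run directly at $\epsilon$ by $c_\delta/c_\epsilon$.
Over the range, the guaranteed factor is therefore
\[
  \Lambda=c_\delta/c_{\epsilon_0}.
\]
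With $d$ summary statistics, $\Lambda$ is typically of order
$(\delta/\epsilon_0)^d$. We ask how much of this loss is due to the method, and
how much must be paid by anyone who wants the whole range.

We show that the unavoidable factor is exactly $1+\log\Lambda$. This is an
asymptotic statement about the worst case over models and bounded test
functions, under conditions implied by those which \citet{vf} use for their
adaptation. Section~\ref{sec:price} makes it precise. The lower bound, in
Section~\ref{sec:lower}, covers all ways of choosing where to simulate and all
ways of processing the output, including sequential Monte Carlo, regression
adjustment and surrogate models. We also give an explicit lower bound near each
individual model.

For the matching upper bound, in Section~\ref{sec:adapt}, we adapt the shape of
the cut-off function. The optimal shape is the $1/k$ ensemble of \citet{hs},
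which depends on the unknown function $t\mapsto c_t$. We show that a simple rule
based on ranks learns it at no asymptotic cost. Section~\ref{sec:examples}
evaluates the lower bound in a Gaussian model, and gives a mixture model in
which changing the shape gains an exponential factor over every choice of
tolerance. All proofs are in the Appendix.

\section{The price of a range of tolerances}
\label{sec:price}

Let $\mathsf{T}$ be a Borel subset of a Euclidean space, and fix a proposal
density $q$ and tolerances $0<\epsilon_0<\delta\le\infty$. Write $x=(\theta,y)$
and $m(\ud x)=\pr(\theta)\ud\theta\,g(\ud y\mid\theta)$, so that
$c_t=m(T\le t)$. A \emph{cut-off} is a non-increasing function
$\psi:[0,\infty)\to[0,1]$ with $c_\psi=m\{\psi(T)\}>0$. The simulation tolerance
is absorbed into $\psi$.

\begin{algo}[\abcmcmc($\psi$)]
\label{alg:mcmc}
From the state $(\theta,y)$, with distance $T$:
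\begin{enumerate}[(i)]
\item Generate $\theta'\sim q(\theta,\cdot)$, and stay put if
  $\theta'\notin\mathsf{T}$. Otherwise simulate $y'\sim g(\cdot\mid\theta')$,
  with distance $T'$.
\item Move to $(\theta',y')$ with probability
  \[
    \min\bigg\{1,\frac{\pr(\theta')q(\theta',\theta)\psi(T')}
                      {\pr(\theta)q(\theta,\theta')\psi(T)}\bigg\},
  \]
  taken to be one if $\psi(T)=0$.
\end{enumerate}
\end{algo}

The transition kernel $P_\psi$ is reversible with respect to
$\tpi_\psi=\psi(T)m/c_\psi$. A number $t$ in place of the subscript $\psi$
refers to the simple cut-off $1(\,\cdot\le t)$, and we call $P_\epsilon$ the
\emph{direct chain} for $\pi_\epsilon$.

If $\psi(\epsilon)>0$, the post-corrected estimator of $\pi_\epsilon(f)$ is the
average of $f(\Theta_k)$ with weights proportional to
$1(T_k\le\epsilon)/\psi(T_k)$. Let $\bar f=f-\pi_\epsilon(f)$ and
$w=\ud\tpi_\epsilon/\ud\tpi_\psi$. The asymptotic variance
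$\sigma^2_{\psi,\epsilon}(f)$ of this estimator is that of the ergodic averages
of $w\bar f$ under $P_\psi$. We set
\[
  V_{\psi,\epsilon}(f)=\sigma^2_{\psi,\epsilon}(f)+\tpi_\psi(w^2\bar f^2),
  \qquad
  V_\epsilon(f)=V_{\epsilon,\epsilon}(f)
  =\sigma^2_{\epsilon,\epsilon}(f)+\var_{\pi_\epsilon}(f).
\]
These are the quantities compared in the ordering of \citet{fv}, and we use
$V_\epsilon(f)$ as the benchmark. It is at most twice the asymptotic variance
of the direct chain whenever the integrated autocorrelation is at least one.
Dropping the term $\var_{\pi_\epsilon}(f)$ would leave all our lower bounds
valid.

\begin{definition}
\label{def:price}
A \emph{simulation algorithm} is given $\pr$, $q$, the distance function,
$\epsilon_0$, $\delta$ and a budget $n$. For $k=1,\ldots,n$, it chooses
$\theta_k\in\mathsf{T}$ as a measurable function of its earlier observations and
of independent randomness, and observes $Y_k\sim g(\cdot\mid\theta_k)$. From
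these observations it forms estimates $E_n(\epsilon,f)$. Its \emph{price}
$\kappa(g)$ is the infimum of those $K\ge0$ for which
\[
  \limsup_{n\to\infty}n\,\E\big[\{E_n(\epsilon,f)-\pi_\epsilon(f)\}^2\big]
  \le K\,V_\epsilon(f)
\]
for all $\epsilon\in[\epsilon_0,\delta]$ and all bounded measurable
$f:\mathsf{T}\to\R$, with $\inf\emptyset=\infty$.
\end{definition}

We call the problem \emph{regular} if the following holds, where
\[
  Q(\theta,\theta')=\min\{\pr(\theta)q(\theta,\theta'),\,
                          \pr(\theta')q(\theta',\theta)\}.
\]

\begin{assumption}
\label{a:regular}
The function $t\mapsto c_t$ is continuous, $c_{\epsilon_0}>0$, and there is
$\beta>0$ such that $Q(\theta,\theta')\ge\beta\,\pr(\theta)\pr(\theta')$ for all
$\theta,\theta'\in\mathsf{T}$.
\end{assumption}

The last condition holds when the prior is bounded and $q$ is bounded away from
zero on $\mathsf{T}^2$, as in \citet[Assumption~9]{vf}. Our main result is the
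following.

\begin{theorem}
\label{thm:main}
For every $\Lambda>1$,
\[
  \inf_{\text{\rm simulation algorithms}}\quad
  \sup_{\substack{\text{\rm regular problems}\\ c_\delta/c_{\epsilon_0}=\Lambda}}
  \kappa(g)\;=\;1+\log\Lambda ,
\]
and the infimum is attained by Algorithm~\ref{alg:rank}, which does not depend
on $\Lambda$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:sharp}
and~\ref{thm:adapt} below.

\section{Lower bounds}
\label{sec:lower}

No lower bound can hold at a single model, because an algorithm could return the
answers for that model without simulating. It is enough, however, to require the
algorithm to work under arbitrarily small perturbations. Let
\[
  a_\epsilon(\theta)=\frac{1}{\pr(\theta)}
     \int Q(\theta,\theta')L_\epsilon(\theta')\ud\theta',
  \qquad
  A_\epsilon(\theta)=\frac{\pr(\theta)a_\epsilon(\theta)
     \{1-L_\epsilon(\theta)\}}{c_\epsilon}.
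\]
Here $a_\epsilon(\theta)$ is the acceptance probability of the direct chain at
$\theta$. By the symmetry of $Q$, the stationary direct chain proposes $\theta$,
and rejects it only because the simulation misses, at rate $A_\epsilon(\theta)$.

\begin{theorem}
\label{thm:local}
For a regular problem, define
\[
  \underline\kappa=\frac12\int\sup\big\{A_\epsilon(\theta):
     \epsilon\in[\epsilon_0,\delta],\ L_\epsilon(\theta)>0\big\}\ud\theta ,
\]
with $\sup\emptyset=0$. For every $\eta\in(0,1)$, every simulation algorithm
satisfies $\sup_{g'}\kappa(g')\ge\underline\kappa$, where the supremum is over
the simulators with $(1-\eta)g\le g'\le(1+\eta)g$.
\end{theorem}

The supremum over tolerances is inside the integral. Direct chains at different
tolerances simulate in different places, and an algorithm which competes with
all of them must match each one where that chain simulates most. The factor
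$1/2$ comes from using test functions which oscillate faster than the proposal
moves. It disappears when the moves reverse the sign of the test function, and
this leads to the sharp constant.

\begin{theorem}
\label{thm:sharp}
Let $\Lambda>1$ and $\eta>0$. There is a family of regular problems with
$c_\delta/c_{\epsilon_0}=\Lambda$, which differ only in the simulator, such that:
\begin{enumerate}[(i)]
\item \label{item:family} The prior is uniform on $(-1,1)$, the proposal is a
  symmetric random walk, and the function $t\mapsto c_t$ is the same throughout
  the family.
\item \label{item:all} Every simulation algorithm has price at least
  $1+\log\Lambda-\eta$ at some member of the family.
\item \label{item:simple} For one member and some bounded $f$, we have
  $V_{\epsilon_0}(f)>0$ and
  $\sigma^2_{\delta,\epsilon_0}(f)\ge(\Lambda-\eta)V_{\epsilon_0}(f)$.
\end{enumerate}
\end{theorem}

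By \eqref{item:family}, it does not help to tell the algorithm all the
normalising constants. By \eqref{item:simple}, the factor $\Lambda$ of
\citet{vf} cannot be reduced for their estimator, so any improvement requires a
different algorithm.

\section{Cut-off adaptation}
\label{sec:adapt}

Suppose first that $t\mapsto c_t$ is known, and consider the \emph{harmonic
cut-off}
\begin{equation}
  \psi_*(t)=1(t\le\delta)\,\frac{c_{\epsilon_0}}{\max(c_t,c_{\epsilon_0})}.
  \label{eq:harmonic}
\end{equation}
With distance in the role of energy, this is the $1/k$ ensemble of \citet{hs},
truncated as in \citet[equation~(19)]{ps}. \citet{hs} observed that their
ensemble dominates the probabilities and transition rates of monotone rivals up
to a logarithmic factor. The next statement combines that observation with the
ordering argument of \citet{fv}.

\begin{proposition}
\label{prop:harmonic}
Consider a regular problem, $\epsilon\in[\epsilon_0,\delta]$ and a bounded $f$.
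If a cut-off $\psi$ vanishes on $(\delta,\infty)$, and satisfies
$c_\psi\ge c_{\epsilon_0}$ and $\psi(\epsilon)>0$, then
\[
  V_{\psi_*,\epsilon}(f)\le(1+\log\Lambda)\,V_{\psi,\epsilon}(f).
\]
\end{proposition}

The comparison includes the direct chain, and also the best inflated tolerance
in $[\epsilon,\delta]$ for the particular $\epsilon$ and $f$.

To dispense with $c_t$, note that the harmonic cut-off can be read from its own
stationary distribution: for $t\le\delta$,
\[
  \psi_*(t)=\exp\bigg\{-\frac{\tpi_{\psi_*}(\epsilon_0<T\le t)}
                              {\tpi_{\psi_*}(T\le\epsilon_0)}\bigg\}.
\]
We replace the two probabilities by counts.

\begin{algo}
\label{alg:rank}
Take any $\Theta_1\in\mathsf{T}$ and simulate $Y_1\sim g(\cdot\mid\Theta_1)$.
For $k=1,2,\ldots$, with $T_k=T(Y_k)$:
\begin{enumerate}[(i)]
\item Set $\psi_k(t)=1(t\le\delta)e^{-G_k(t)}$, where
  \[
    G_k(t)=\frac{\#\{i\le k:\epsilon_0<T_i\le t\}}
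                {1+\#\{i\le k:T_i\le\epsilon_0\}} .
  \]
\item Obtain $(\Theta_{k+1},Y_{k+1})$ by one step of \abcmcmc($\psi_k$).
\end{enumerate}
After $n$ states, let $E_n(\epsilon,f)$ be the average of $f(\Theta_k)$ over
those $k\in[n^{1/2},n]$ with $T_k\le\epsilon$, with weights proportional to
$1/\psi_k(T_k)$. Set it to zero if there are no such $k$.
\end{algo}

The rule involves no step sizes, grid of levels or target acceptance rate, and
one may take $\delta=\infty$. Keeping the distances in a balanced search tree
costs $O(\log k)$ operations at iteration $k$.

\begin{theorem}
\label{thm:adapt}
For a regular problem, Algorithm~\ref{alg:rank} satisfies the following:
\begin{enumerate}[(i)]
\item \label{item:conv}
  $\sup_{t\le\delta}|\log\psi_k(t)-\log\psi_*(t)|\to0$ almost surely.
\item \label{item:clt} For every $\epsilon\in[\epsilon_0,\delta]$ and bounded
  $f$, the error $n^{1/2}\{E_n(\epsilon,f)-\pi_\epsilon(f)\}$ converges in
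  distribution to $N\{0,\sigma^2_{\psi_*,\epsilon}(f)\}$, and its second moment
  converges to $\sigma^2_{\psi_*,\epsilon}(f)$.
\end{enumerate}
In particular, its price is at most $1+\log\Lambda$.
\end{theorem}

The convergence theorem of \citet{vf} assumes that the adapted tolerance remains
in a compact set. No corresponding assumption is needed here, because no cut-off
$\psi_k$ penalises a move into $\{T\le\epsilon_0\}$.

\section{Examples}
\label{sec:examples}

\subsection{Gaussian model}

Let $g(\cdot\mid\theta)=N(\theta,\Id)$ on $\R^d$ and $T(y)=|y|$. For $d=1$, this
is the simulator in the first experiment of \citet{vf}. Take
$q(\theta,\cdot)=N(\theta,s^2\Id)$, a uniform prior on $\{|\theta|<R\}$ and
$\delta<\infty$. The problem is regular.

\begin{proposition}
\label{prop:gauss}
As $R\to\infty$, we have $\log\Lambda\to d\log(\delta/\epsilon_0)$ and
\[
  \liminf_{R\to\infty}\frac{\underline\kappa}{\log\Lambda}\ge\frac b4,
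  \qquad\text{where}\qquad
  b=\P\big\{2\epsilon_0Z_1\ge(1+s^2)^{1/2}|Z|^2\big\},\quad Z\sim N(0,\Id).
\]
\end{proposition}

The constant $b$ is positive and does not depend on $\delta$. It tends to $1/2$,
uniformly in $d$, as $\epsilon_0/\{d(1+s^2)^{1/2}\}\to\infty$. In that regime,
Theorem~\ref{thm:local} shows that small perturbations of the Gaussian model
already force a price of about $(\log\Lambda)/8$.

\subsection{Two-component mixture model}

If $c_t$ is known, a price of the right order can also be obtained by splitting
the budget. With $J$ runs at tolerances spaced geometrically in $c_t$, the bound
of \citet{vf} gives the factor $J\Lambda^{1/J}$, whose minimum is about
$e\log\Lambda$ for large $\Lambda$. The next example shows that the harmonic
cut-off can nevertheless be exponentially better than every such run.

Let $\mathbb{T}=(\R/2\mathbb{Z})^d$, identified with $[-1,1)^d$, and let
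$\|\cdot\|$ be the maximum norm of the representative. The parameter
$\theta=(\theta_1,\theta_2)$ has a uniform prior on $\mathbb{T}^2$. We observe
the value zero from the mixture
\[
  Y=\theta_I+Z,\qquad I\sim U\{1,2\},\qquad Z\sim U([-\zeta,\zeta]^d),
\]
and use $T=\|Y\|$, $\epsilon_0=1/16$, $\delta=1$ and $\zeta=\epsilon_0/d$. Then
$c_t=t^d$ for $t\le1$. The function
$f(\theta)=\mathrm{sign}(\|\theta_2\|-\|\theta_1\|)$ tells which component is
closer to the observation. Random walks are wrapped onto the torus.

\begin{theorem}
\label{thm:mixture}
In this model, for every $d\ge1$:
\begin{enumerate}[(i)]
\item \label{item:exp} For every log-concave cut-off with $\psi(\epsilon_0)>0$,
  and every centred Gaussian random walk proposal with non-singular covariance,
  $\sigma^2_{\psi,\epsilon_0}(f)\ge2^{d-1}$.
\item \label{item:poly} With proposal covariance $s^2\Id$, where
  $s=\zeta/(5d^{1/2})$, we have $\sigma^2_{\psi_*,\epsilon_0}(f)\le Cd^5$ for a
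  universal constant $C$. Algorithm~\ref{alg:rank} attains this asymptotic
  variance.
\end{enumerate}
\end{theorem}

Part \eqref{item:exp} covers the simple, Gaussian and Epanechnikov cut-offs at
all simulation tolerances. It therefore applies whichever tolerance and proposal
covariance are selected during a burn-in.

\section{Discussion}

Earlier efficiency results for approximate Bayesian computation include optimal
importance proposals for one tolerance \citep{fp}, rates for rejection and
importance sampling \citep{barber,lf}, and conditions under which the Markov
chains fail to be variance bounding \citep{ll}. \citet{fv} give examples where
importance sampling correction is arbitrarily better or worse than a direct
chain. These results concern particular samplers, as does the comparison of
ensembles by \citet{hs}. We are not aware of an earlier bound on the cost of a
range of tolerances which holds for all simulation algorithms. Our proof uses
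the van Trees inequality \citep{gl}. In a different setting, \citet{fitas} gives
minimax rates for audits in which an adaptive budget must be shared between many
scales.

\citet{bortot} let the tolerance vary within one chain, and \citet{baragatti}
use parallel tempering over tolerances. Sampling a family of distributions
through one mixture was analysed by \citet{mp}, and tempering is known to mix
rapidly on certain symmetric multimodal targets \citep{woodard}.
Theorem~\ref{thm:mixture}\eqref{item:poly} exploits the same mechanism. Weights
close to \eqref{eq:harmonic} have been estimated on a grid of levels by
\citet{brewer} and \citet{birge}. Algorithm~\ref{alg:rank} borrows from nested
sampling \citep{skilling} the idea that prior mass is exponential in rank, and
from \citet{wl} the use of visit counts to discourage revisits.

Our results have three limitations. They are asymptotic in the number of
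simulations, and we have no useful bound on the time which
Algorithm~\ref{alg:rank} needs to learn the cut-off, nor a convergence proof
without the minorisation in Assumption~\ref{a:regular}. The test functions in
the proofs of Theorems~\ref{thm:local} and~\ref{thm:sharp} oscillate, so the
price for a fixed smooth function may be smaller. Finally, we have not shown
that the common autocorrelation estimate in the confidence intervals of
\citet{vf} remains appropriate with the harmonic cut-off.

\appendix
\section*{Appendix}

We use the following standard consequence of the spectral theorem
\citep[cf.][]{kv}. If $P$ is $\mu$-reversible and $u\in L^2(\mu)$ has mean zero,
then its asymptotic variance plus $\mu(u^2)$ equals
$2\sup_h[2\mu(uh)-\mu\{h(h-Ph)\}]$, where the supremum may be taken over bounded
$h$. Taking $u=w\bar f$ and optimising over the scale of $h$ gives
\begin{equation}
  V_{\psi,\epsilon}(f)
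  =2\sup_h\frac{\cov_{\tpi_\epsilon}(f,h)^2}{\Dir_\psi(h)},
  \label{eq:variational}
\end{equation}
with $0/0=0$. Here the Dirichlet form of $P_\psi$ is
\begin{multline}
  \Dir_\psi(h)=\frac1{2c_\psi}\int
  \min\{\pr(\theta)q(\theta,\theta')\psi(T),\,
        \pr(\theta')q(\theta',\theta)\psi(T')\}\\
  \times\{h(x)-h(x')\}^2\,
  g(\ud y\mid\theta)g(\ud y'\mid\theta')\ud\theta\ud\theta'.
  \label{eq:dirichlet}
\end{multline}
Under Assumption~\ref{a:regular}, it follows that for
$\epsilon\in[\epsilon_0,\delta]$,
\begin{equation}
  \Dir_\epsilon(h)\ge\beta c_\epsilon\var_{\tpi_\epsilon}(h).
  \label{eq:gap}
\end{equation}

Both lower bounds rest on the next lemma. It hides one unknown parameter in each
of several disjoint regions, so that a simulation is informative about at most
one of them.

\begin{lemma}
\label{lem:key}
Consider a regular problem. Let $t_1,\ldots,t_J\in[\epsilon_0,\delta]$, and let
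$B_1,\ldots,B_J\subset\mathsf{T}$ be disjoint measurable sets such that
$L_{t_j}$ is bounded away from zero and one on $B_j$. Let
$r:\mathsf{T}\to\{-1,1\}$ be measurable. For $\theta\in B_j$, put
\[
  h_j(\theta)=r(\theta)
     \bigg\{\frac{1-L_{t_j}(\theta)}{L_{t_j}(\theta)}\bigg\}^{1/2},
  \qquad
  S_j(x)=h_j(\theta)\frac{1(T\le t_j)-L_{t_j}(\theta)}{1-L_{t_j}(\theta)},
\]
and let both vanish elsewhere. For small $p\in\R^J$, define the simulator
$g_p=(1+p\cdot S)g$. Then for every simulation algorithm and every sufficiently
small neighbourhood $U$ of zero,
\[
  \sup_{p\in U}\kappa(g_p)\ge\frac12\sum_{j=1}^Je_j,
  \qquad\text{where}\qquad e_j=\Dir_{t_j}(h_j).
\]
\end{lemma}

\begin{proof}
The functions $S_j$ are bounded, and
\begin{equation}
  \int S_j\,g(\ud y\mid\theta)=0,\qquad
  \int S_j^2\,g(\ud y\mid\theta)=1(\theta\in B_j),\qquad
  S_j=h_j\ \text{ on }\{T\le t_j\}.
  \label{eq:scores}
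\end{equation}
In particular, $g_p$ defines a regular problem for small $p$. We mark its
quantities with a superscript $p$. Indices with $e_j=0$ may be ignored.

We first choose the test functions. Let
\[
  f_j(\theta)=\frac1{\pr(\theta)}\int Q(\theta,\theta')L_{t_j}(\theta')
     \{h_j(\theta)-h_j(\theta')\}\ud\theta'.
\]
This is bounded, and equals $h_j-P_{t_j}h_j$ on $\{T\le t_j\}$. Therefore
$\pi_{t_j}(f_j)=0$, and $\cov_{\tpi_{t_j}}(f_j,h)$ is the bilinear Dirichlet
form of $h_j$ and $h$. The Cauchy--Schwarz inequality in \eqref{eq:variational}
gives $V_{t_j}(f_j)=2e_j$. The estimand
\[
  \mu_j(p)=\pi^p_{t_j}(f_j)
  =\frac{\tpi_{t_j}\{f_j(1+p\cdot S)\}}{\tpi_{t_j}(1+p\cdot S)}
\]
is smooth in $p$, and by \eqref{eq:scores},
$\partial_j\mu_j(0)=\cov_{\tpi_{t_j}}(f_j,h_j)=e_j$.

We have $\ud\tpi^p_{t_j}/\ud\tpi_{t_j}=1+O(|p|)$ uniformly. Hence there is a
constant $C$ such that for all bounded $h$,
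\[
  \big|\cov_{\tpi^p_{t_j}}(f_j,h)-\cov_{\tpi_{t_j}}(f_j,h)\big|
     \le C|p|\var_{\tpi_{t_j}}(h)^{1/2},
  \qquad
  \Dir^p_{t_j}(h)\ge(1-C|p|)\Dir_{t_j}(h).
\]
Together with \eqref{eq:variational} and \eqref{eq:gap}, this gives
$\limsup_{p\to0}V^p_{t_j}(f_j)\le2e_j$. Given $\eta\in(0,1)$, we may thus choose
a closed cube $U'\subset U$, centred at zero, on which
\[
  1+p\cdot S\ge1-\eta,\qquad
  \partial_j\mu_j(p)\ge(1-\eta)e_j,\qquad
  V^p_{t_j}(f_j)\le2(1+\eta)e_j .
\]

Suppose that $\kappa(g_p)<K<\infty$ for all $p\in U$. Let $E_{n,j}$ be
$E_n(t_j,f_j)$ truncated to $[-\|f_j\|_\infty,\|f_j\|_\infty]$, which does not
increase the error. The law of the whole run under $g_p$ has density
\[
  \ell_n(p)=\prod_{k=1}^n\{1+p\cdot S(\theta_k,Y_k)\}
\]
with respect to its law under $g$. Consequently the risk
$R_{n,j}(p)=\E_p[\{E_{n,j}-\mu_j(p)\}^2]$ is continuous in $p$. The closed sets
\[
  F_N=\{p\in U':nR_{n,j}(p)\le2K(1+\eta)e_j
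        \text{ for all $j$ and all $n\ge N$}\},\qquad N\ge1,
\]
cover $U'$. By Baire's theorem, some $F_N$ has non-empty interior. Choose a
probability density $\rho$ supported in that interior, with $\rho^{1/2}$
continuously differentiable. Its Fisher information
$\mathcal{I}=\int|\nabla\log\rho|^2\rho$ is finite.

Now draw $p$ from $\rho$, run the algorithm with $g_p$ and $n\ge N$, and put
$D_j=\partial_j\log\{\rho(p)\ell_n(p)\}$. Integration by parts in $p_j$ gives
\[
  \E[\{E_{n,j}-\mu_j(p)\}D_j]=\E[\partial_j\mu_j(p)]\ge(1-\eta)e_j ,
\]
and so, by the Cauchy--Schwarz inequality,
\begin{equation}
  \E[D_j^2]\ge\frac{n(1-\eta)^2e_j}{2K(1+\eta)} .
  \label{eq:info}
\end{equation}
On the other hand, $D_j$ is $\partial_j\log\rho(p)$ plus the sum over $k$ of
$S_j/(1+p\cdot S)$ evaluated at $(\theta_k,Y_k)$. Given $p$, these summands are
martingale differences, with conditional variances at most
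$1(\theta_k\in B_j)/(1-\eta)$ by \eqref{eq:scores}. The sets $B_j$ are disjoint,
so
\[
  \sum_j\E[D_j^2]\le\mathcal{I}+n/(1-\eta).
\]
Comparing with \eqref{eq:info} as $n\to\infty$, we obtain
$2K\ge(1-\eta)^3(1+\eta)^{-1}\sum_je_j$. Let $\eta\to0$.
\end{proof}

We apply the lemma with $r(\theta)=(-1)^{\lfloor\theta^{(1)}/\Delta\rfloor}$,
where $\theta^{(1)}$ is the first coordinate and $\Delta>0$. With
$v_j=\{L_{t_j}(1-L_{t_j})\}^{1/2}$, expanding the square in
\eqref{eq:dirichlet} gives
\begin{equation}
  e_j=\int_{B_j}A_{t_j}(\theta)\ud\theta
  -\frac1{c_{t_j}}\int_{B_j\times B_j}Q(\theta,\theta')
     v_j(\theta)v_j(\theta')r(\theta)r(\theta')\ud\theta\ud\theta'.
  \label{eq:energy}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $t_1,t_2,\ldots$ be dense in $[\epsilon_0,\delta]$ and include $\delta$.
Both $L_\epsilon(\theta)$ and $A_\epsilon(\theta)$ are right-continuous in
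$\epsilon$, and $A_\epsilon=0$ where $L_\epsilon=1$. Therefore
\[
  A^{(J)}(\theta)=\max_{j\le J}A_{t_j}(\theta)\,
     1\{1/J\le L_{t_j}(\theta)\le1-1/J\}
\]
increases to the supremum in the definition of $\underline\kappa$. Fix $J$, and
let $B_j$ be the set where this maximum is positive and $j$ is the least index
attaining it.

The integral of $r(\theta)r(\theta')$ against a fixed integrable function tends
to zero as $\Delta\to0$. Indeed, this is immediate for indicators of bounded
rectangles, whose span is dense in $L^1$. Since $Q$ is integrable,
\eqref{eq:energy} shows that $\sum_je_j\to\int A^{(J)}$. For each $\Delta$, we
have $(1-\eta)g\le g_p\le(1+\eta)g$ when $p$ is small, so Lemma~\ref{lem:key}
gives $\sup_{g'}\kappa(g')\ge\frac12\int A^{(J)}$. Monotone convergence completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\epsilon_0=1/\Lambda$, $\delta=1$ and $T(y)=y$, and fix $\ell\in(0,1)$.
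Given $\theta\in(-1,1)$, the simulator returns $|\theta|$ with probability
$\ell$, and otherwise a uniform variable on $(2,3)$. For $t\le1$, we then have
$L_t(\theta)=\ell\,1(|\theta|\le t)$ and $c_t=\ell t$. Let $0<\lambda<\Delta<1$.
The random walk increment is uniform on $(-2,2)$ with probability $\lambda$, and
otherwise uniform on $\{z:||z|-\Delta|\le\lambda\}$. This problem is regular.

Take $J\ge2$ and $t_0=0$, and for $j=1,\ldots,J$ set
\[
  t_j=\Lambda^{-(J-j)/(J-1)},\qquad
  B_j=\{\theta\in(-1,1):t_{j-1}<|\theta|\le t_j\}.
\]
The family consists of the simulators $g_p$ of Lemma~\ref{lem:key}, for small
$p$. Since $g(\cdot\mid\theta)$ is even in $\theta$ and $S_j$ is odd almost
everywhere, the prior predictive law of $T$ does not depend on $p$. This proves
\eqref{item:family}.

Let $\lambda\to0$ and then $\Delta\to0$. For a uniform starting point in $B_j$,
the probability that the proposal stays in $B_j$ and changes the sign of $r$
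tends to one. Each of the two terms in \eqref{eq:energy} thus contributes
$(1-\ell)(t_j-t_{j-1})/t_j$ in the limit. Hence $e_1\to2(1-\ell)$ and
\[
  \frac12\sum_{j=1}^Je_j\to
  (1-\ell)\big\{1+(J-1)(1-\Lambda^{-1/(J-1)})\big\}.
\]
The right-hand side tends to $1+\log\Lambda$ as $\ell\to0$ and $J\to\infty$, so
Lemma~\ref{lem:key} gives \eqref{item:all}.

For \eqref{item:simple}, take $p=0$ and the function $f_1$ from the proof of the
lemma, for which $V_{\epsilon_0}(f_1)=2e_1$. We have $a_\delta\le\ell$,
$h_1^2\le1/\ell$ and $\pi_\delta(B_1)=1/\Lambda$, so
$\Dir_\delta(h_1)\le2\pi_\delta(a_\delta h_1^2)\le2/\Lambda$. Taking $h=h_1$ in
\eqref{eq:variational} gives $V_{\delta,\epsilon_0}(f_1)\ge\Lambda e_1^2$. Also
$|f_1|\le2\ell^{1/2}$, so
$\tpi_\delta(w^2f_1^2)=\Lambda\pi_{\epsilon_0}(f_1^2)\le4\ell\Lambda$. Therefore
\[
  \frac{\sigma^2_{\delta,\epsilon_0}(f_1)}{V_{\epsilon_0}(f_1)}
  \ge\Lambda\,\frac{e_1^2-4\ell}{2e_1},
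\]
which tends to $\Lambda$ in the same limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:harmonic}]
By continuity of $c_t$,
\[
  c_{\psi_*}=c_{\epsilon_0}
   +c_{\epsilon_0}\int_{\epsilon_0}^\delta\frac{\ud c_t}{c_t}
  =c_{\epsilon_0}(1+\log\Lambda).
\]
Monotonicity gives $\psi(t)c_t\le c_\psi$, and by assumption
$\psi(t)c_{\epsilon_0}\le c_\psi$. Hence
$\psi/c_\psi\le(1+\log\Lambda)\psi_*/c_{\psi_*}$, and \eqref{eq:dirichlet}
implies
\begin{equation}
  \Dir_\psi(h)\le(1+\log\Lambda)\Dir_{\psi_*}(h).
  \label{eq:domination}
\end{equation}
The claim follows from \eqref{eq:variational}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
We use the Poisson equation method for adaptive chains \citep[cf.][]{am}. Norms
are supremum norms and the corresponding operator norms, and $C$ denotes
deterministic constants which do not depend on $k$, $l$ or $n$.

Let $\gamma=\beta c_{\epsilon_0}$. Consider a cut-off
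$\psi=1(\,\cdot\le\delta)e^{-G}$, with $G$ bounded and $G=0$ on
$[0,\epsilon_0]$. If $T'\le\epsilon_0$, then $\psi(T')\ge\psi(T)$, so
Assumption~\ref{a:regular} gives
\begin{equation}
  P_\psi(x,\cdot)\ge\gamma\,\tpi_{\epsilon_0}(\cdot)\qquad\text{for all }x.
  \label{eq:doeblin}
\end{equation}
Write $\Pi_\psi u=\tpi_\psi(u)$. By \eqref{eq:doeblin}, the operator
$H_\psi=\sum_{i\ge0}(P_\psi^i-\Pi_\psi)$ has norm at most $2/\gamma$, and
$(\Id-P_\psi)H_\psi=\Id-\Pi_\psi$. For another such cut-off $\psi'$, we have
$\|P_\psi-P_{\psi'}\|\le4\|G-G'\|$, because $z\mapsto\min(1,e^z)$ is
$1$-Lipschitz. The identities
$\Pi_\psi-\Pi_{\psi'}=\Pi_\psi(P_\psi-P_{\psi'})H_{\psi'}$ and
$H_\psi+\Pi_\psi=(\Id-P_\psi+\Pi_\psi)^{-1}$ then give
\begin{equation}
  \|P_\psi-P_{\psi'}\|+\|\Pi_\psi-\Pi_{\psi'}\|+\|H_\psi-H_{\psi'}\|
  \le C\|G-G'\|,
  \label{eq:lipschitz}
\end{equation}
where the last norm is taken over $[0,\delta]$.

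Let $M_k$ be the denominator of $G_k$, and define $\chi_k=1(M_k\ge\gamma k/2)$
and $\Omega_l=\{\chi_k=1\text{ for all }k\ge l\}$. By \eqref{eq:doeblin}, $M_k$
stochastically dominates a binomial variable with parameters $k$ and $\gamma$.
Hoeffding's inequality gives
\begin{equation}
  \P(\Omega_l^c)\le Ce^{-\gamma^2l/2},
  \label{eq:good}
\end{equation}
so almost surely $\Omega_l$ occurs for some $l$. When $\chi_k=1$, we have
$\|G_k\|\le2/\gamma$ and $\|G_{k+1}-G_k\|\le(1+\|G_k\|)/M_k\le C/k$.

Fix a bounded function $u(x)$. Let either $u_k=u$ for all $k$, or, if $u$
vanishes on $\{T>\delta\}$, let $u_k=u\,e^{G_k(T)}$ for all $k$. Write
$X_k=(\Theta_k,Y_k)$, $P_k=P_{\psi_k}$ and $\hat u_k=H_{\psi_k}u_k$. When
$\chi_k=1$, the preceding bounds give $\|\hat u_k\|\le C$ and
$\|\hat u_{k+1}-\hat u_k\|\le C/k$. The variables
\[
  \xi_k=\chi_k\{\hat u_k(X_{k+1})-P_k\hat u_k(X_k)\}
\]
are therefore uniformly bounded martingale differences. When $\chi_k=1$,
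\[
  u_k(X_k)-\tpi_{\psi_k}(u_k)
  =\xi_k+\{\hat u_k(X_k)-\hat u_{k+1}(X_{k+1})\}
   +(\hat u_{k+1}-\hat u_k)(X_{k+1}).
\]
Summing, we find that on $\Omega_l$,
\begin{equation}
  \bigg|\sum_{k=l}^n\{u_k(X_k)-\tpi_{\psi_k}(u_k)\}-\sum_{k=l}^n\xi_k\bigg|
  \le C\log(n+1).
  \label{eq:martingale}
\end{equation}
In particular, by the martingale law of large numbers,
\begin{equation}
  \frac1n\sum_{k=1}^n\{u_k(X_k)-\tpi_{\psi_k}(u_k)\}\to0
  \qquad\text{almost surely.}
  \label{eq:lln}
\end{equation}

We now prove \eqref{item:conv}. Let $\nu(\ud t)=\ud c_t/c_{\epsilon_0}$, which
is a finite atomless measure on $[\epsilon_0,\delta]$, and let
$\omega_k=c_{\epsilon_0}/c_{\psi_k}\in[1/\Lambda,1]$. Then
\[
  \tpi_{\psi_k}(T\le\epsilon_0)=\omega_k,\qquad
  \tpi_{\psi_k}(\epsilon_0<T\le t)
   =\omega_k\int_{\epsilon_0}^te^{-G_k}\ud\nu .
\]
Applying \eqref{eq:lln} to the indicators of these events yields
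\begin{equation}
  G_n(t)-\int_{\epsilon_0}^t
   \frac{\sum_{k\le n}\omega_ke^{-G_k}}{\sum_{k\le n}\omega_k}\ud\nu\to0 .
  \label{eq:volterra}
\end{equation}
Almost surely, this holds on a countable dense subset of $[\epsilon_0,\delta]$
containing both endpoints. It then holds for all $t$ in the interval, because
$G_n$ is monotone and the increments of the integral are bounded by those of
$\nu$.

The function $G_*=-\log\psi_*$ satisfies
$G_*(t)=\int_{\epsilon_0}^te^{-G_*}\ud\nu$. Let
$D(t)=\limsup_n|G_n(t)-G_*(t)|$, which is at most $2/\gamma+\log\Lambda$. Since
$|e^{-G_k}-e^{-G_*}|\le\min(1,|G_k-G_*|)$ and $\sum_k\omega_k=\infty$, the
reverse Fatou lemma and \eqref{eq:volterra} give
$D(t)\le\int_{\epsilon_0}^tD\,\ud\nu$. Iterating,
$D(t)\le\|D\|(\Lambda-1)^i/i!$ for every $i$, so $D=0$. The convergence is
uniform, because the $G_n$ are monotone and $G_*$ is continuous on the compact
interval $[\epsilon_0,\delta]\subset[0,\infty]$.

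For \eqref{item:clt}, let $l=\lceil n^{1/2}\rceil$ and
\[
  \Sigma_n(f)=\sum_{k=l}^n1(T_k\le\epsilon)e^{G_k(T_k)}f(\Theta_k).
\]
The error of the estimator is $\Sigma_n(\bar f)/\Sigma_n(1)$ whenever
$\Sigma_n(1)>0$. By \eqref{eq:lln} and \eqref{item:conv},
$\Sigma_n(1)/n\to c_\epsilon/c_{\psi_*}$ almost surely.

Take $u_k=1(T\le\epsilon)\bar f\,e^{G_k(T)}$, for which $\tpi_{\psi_k}(u_k)=0$,
and define $u_*$ and $\hat u_*$ in the same way from $\psi_*$. The conditional
variance of $\xi_k$ is $\chi_k\{P_k(\hat u_k^2)-(P_k\hat u_k)^2\}(X_k)$. By
\eqref{item:conv} and \eqref{eq:lipschitz}, the function in braces converges
uniformly to $v=P_{\psi_*}(\hat u_*^2)-(P_{\psi_*}\hat u_*)^2$, almost surely.
By \eqref{eq:lln} applied to $v$, the averages of the conditional variances
converge almost surely to $\tpi_{\psi_*}(v)$. This is the asymptotic variance of
$u_*$ under $P_{\psi_*}$, namely
$(c_\epsilon/c_{\psi_*})^2\sigma^2_{\psi_*,\epsilon}(f)$. For bounded martingale
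differences, such convergence implies that $n^{-1/2}\sum_{k=l}^n\xi_k$ is
asymptotically normal with this variance \citep[Corollary~3.1]{hh}. Convergence
in distribution now follows from \eqref{eq:good} and \eqref{eq:martingale}.

It remains to check uniform integrability. On $\Omega_l$, we have
$\Sigma_n(1)\ge M_n-l\ge\gamma n/3$ for large $n$. Azuma's inequality gives
$\E[(\sum_{k=l}^n\xi_k)^4]\le Cn^2$. By \eqref{eq:martingale}, the scaled error
restricted to $\Omega_l$ therefore has bounded fourth moments. Outside
$\Omega_l$, the error is at most $2\|f\|$, and $n\P(\Omega_l^c)\to0$. This proves
\eqref{item:clt}. The bound on the price follows from
Proposition~\ref{prop:harmonic} with $\psi=1(\,\cdot\le\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
The integral of $L_\epsilon$ over $\R^d$ is the volume of a ball of radius
$\epsilon$. Hence $c_\epsilon\le(\epsilon/R)^d$, and the ratio of the two sides
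tends to one as $R\to\infty$. This gives the limit of $\log\Lambda$.

For $\epsilon_0\le|\theta|\le\delta$, choose $\epsilon=|\theta|$ in the
definition of $\underline\kappa$. The ball $\{|y|\le|\theta|\}$ lies in a
half-space whose boundary contains $\theta$, so $0<L_\epsilon(\theta)\le1/2$. As
$R\to\infty$,
\[
  a_\epsilon(\theta)\to\P\{|\theta+(1+s^2)^{1/2}Z|\le|\theta|\}
  =\P\{2|\theta|Z_1\ge(1+s^2)^{1/2}|Z|^2\}\ge b .
\]
In polar coordinates, Fatou's lemma now gives
\[
  \liminf_{R\to\infty}\underline\kappa
  \ge\frac b4\int_{\epsilon_0}^\delta\frac{d\,t^{d-1}}{t^d}\ud t
  =\frac b4\,d\log(\delta/\epsilon_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
We include the label $I$ in the simulator output, which does not change the
process $(\Theta_k,T_k)$. Let $W=\theta_{3-I}$. The variables $I,Y,Z,W$ determine
the state. They are independent under $m$, with $Y$ and $W$ uniform on
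$\mathbb{T}$. Passing to $\tpi_\psi$ changes only the law of $Y$.

Consider \eqref{item:exp}. As in \citet{av}, the kernel $P_\psi$ is a positive
operator. Indeed, the accepted moves contribute to $\tpi_\psi(uP_\psi u)$ a
positive multiple of
\[
  \int_0^1\!\int q(\theta,\theta')U_z(\theta)U_z(\theta')
     \ud\theta\ud\theta'\ud z,
  \qquad
  U_z(\theta)=\int1\{\psi(T)>z\}u(x)g(\ud y\mid\theta).
\]
This is non-negative because a wrapped Gaussian has non-negative Fourier
coefficients, and rejections also contribute a non-negative term. Write
$\sigma^2=\sigma^2_{\psi,\epsilon_0}(f)$. By symmetry $\bar f=f$, and $f^2=1$
almost everywhere. Positivity and the Cauchy--Schwarz inequality therefore give
\begin{equation}
  \sigma^2\ge\tpi_\psi(w^2)\ge1/\tpi_\psi(T\le\epsilon_0),
  \qquad
  \sigma^2\ge V_{\psi,\epsilon_0}(f)/2 .
  \label{eq:positive}
\end{equation}

Let $h=1$ if $I=1$, and $h=-1$ otherwise. Under $\tpi_{\epsilon_0}$, we have
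$\|\theta_I\|\le\epsilon_0+\zeta\le1/8$, so $f=h$ unless $\|W\|\le1/8$. Hence
$\cov_{\tpi_{\epsilon_0}}(f,h)\ge3/4$. If a state is drawn from $m$ and a move is
proposed, the labels differ with probability $1/2$. On that event, the two
simulated observations come from different components, so they are independent
and uniform, whatever the increment distribution. Thus \eqref{eq:dirichlet}
gives
\[
  \Dir_\psi(h)=\frac1{c_\psi}\int_0^1\!\int_0^1
     \psi\{\max(t,t')\}\ud c_t\ud c_{t'}=2\tpi_\psi(T^d).
\]
By \eqref{eq:variational} and \eqref{eq:positive},
\begin{equation}
  \sigma^4\ge\frac9{32\,\tpi_\psi(T\le\epsilon_0)\,\tpi_\psi(T^d)} .
  \label{eq:product}
\end{equation}
Log-concavity and monotonicity give
$\psi(t)\psi(t')\le\psi\{(t+t')/2\}^2\le\psi(t'/2)^2$. Using also
$\psi(z)z^d\le c_\psi$, we obtain
\begin{align*}
  c_\psi^2\,\tpi_\psi(T\le\epsilon_0)\,\tpi_\psi(T^d)
  &\le\epsilon_0^d\int_0^1\psi(t/2)^2t^d\ud c_t\\
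  &=(4\epsilon_0)^d\int_0^{1/2}\psi(z)^2z^d\ud c_z\le4^{-d}c_\psi^2 .
\end{align*}
Now \eqref{eq:product} yields $\sigma^4\ge4^{d-1}$.

For \eqref{item:poly}, fix a bounded $h$, and write
$\Dir_*=(1+\log\Lambda)\Dir_{\psi_*}(h)$. For $t\in[\epsilon_0,1]$, let
\[
  \Gamma_t(x)=\int1(T''\le t+3\zeta)\{h(x)-h(x'')\}^2
     q(\theta,\theta'')g(\ud y''\mid\theta'')\ud\theta''.
\]
We have $c_{t+3\zeta}/c_t\le(1+3/d)^d\le e^3$. Hence \eqref{eq:domination},
applied to the simple cut-off at $\min(t+3\zeta,1)$, gives
$\tpi_t(\Gamma_t)\le2e^3\Dir_*$.

Suppose that the parameters of $x$ and $x'$ are within Euclidean distance $s$ on
the torus, and that the distance of $x$ satisfies $T\le t\le t'$. The two
proposals can be coupled to agree with probability at least $2\Phi(-1/2)>0.6$,
where $\Phi$ is the standard normal distribution function. The increment from
$x$ is longer than $\zeta$ with probability at most $2ds^2/\zeta^2=0.08$. A
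common simulation has the label of $x$ with probability $1/2$. So with
probability at least $1/4$, both states propose the same $x''$, with
$T''\le t+3\zeta$. It follows that
$\{h(x)-h(x')\}^2\le8\{\Gamma_t(x)+\Gamma_{t'}(x')\}$.

Call a random pair $(X,X')$ a \emph{link} if $X\sim\tpi_t$ and $X'\sim\tpi_{t'}$
for some $t,t'\in[\epsilon_0,1]$, and their parameters are almost surely within
distance $s$. We have shown that every link satisfies
\begin{equation}
  \E[\{h(X)-h(X')\}^2]\le32e^3\Dir_* .
  \label{eq:link}
\end{equation}

We join two independent draws from $\tpi_{\epsilon_0}$ by links. In each draw,
keep $I,Z,W$ fixed and replace $Y$ by $tY/\epsilon_0$, with $t$ increasing from
$\epsilon_0$ to one. The resulting state has law $\tpi_t$, and its parameter
travels a distance at most $d^{1/2}$ at constant speed. The two final parameters
$\theta$ and $\theta'$ are independent and uniform. The representative
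$\Delta\in[-1,1)^{2d}$ of $\theta'-\theta$ is independent of $\theta$, so
$\theta+z\Delta$ is uniform for each $z\in[0,1]$. Attaching fresh simulations to
the intermediate points gives states with law $m=\tpi_1$, along a path of length
at most $(2d)^{1/2}$.

Subdividing the three paths evenly requires a deterministic number
$N\le4d^{1/2}/s+3=320d^2+3$ of links. By \eqref{eq:link} and the triangle
inequality in $L^2$,
\[
  2\var_{\tpi_{\epsilon_0}}(h)\le32e^3N^2(1+d\log16)\Dir_{\psi_*}(h).
\]
Since $\var_{\pi_{\epsilon_0}}(f)=1$, formula \eqref{eq:variational} gives
$V_{\psi_*,\epsilon_0}(f)\le Cd^5$. The wrapped Gaussian density is bounded away
from zero, so the problem is regular and Theorem~\ref{thm:adapt} applies.
\end{proof}

\end{document}
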